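\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Brownian Bridge Tests for Parameter Instability and Predictability under Arbitrary Nonexplosive Persistence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katsouris (2023) obtains the tabulated limit of Andrews (1993) for a sup IVX-Wald break test when the predictors are stationary or mildly integrated, and a nonstandard limit when they are more persistent. We construct a closed-form test process for which this division disappears. We show that: (i) under the null it converges to a standard Brownian bridge, uniformly over all vector autoregressive predictors whose roots have modulus at most $1+K/T$, with endogenous and possibly heteroscedastic innovations; (ii) under homoscedasticity its local drift carries all the information about instability that is available in the Gaussian model with known persistence; and (iii) its sup-Wald functional detects breaks at the minimax rate, which is $1/T$ near a unit root. In the standard diagonal design the process is asymptotically independent of the IVX-Wald statistic, so the joint test of predictability and structural break has one pivotal limit in every persistence class.

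\medskip
\noindent\textit{JEL classification:} C12, C22, C32, C58.

\noindent\textbf{Keywords:} Predictive regression, parameter instability, Brownian bridge, uniform inference, IVX, Lindeberg method.
\end{abstract}

\section{Introduction}

Two difficulties meet when asset returns are regressed on lagged valuation ratios or interest rates. The coefficients may shift during the sample, and the predictors have autoregressive roots whose distance from unity cannot be estimated precisely enough to select critical values. The first difficulty on its own is handled by the sup-Wald test of Andrews (1993). The second is handled by the IVX method of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015).

Katsouris (2023) combines the two methods for predictors with autoregressive matrix $I_p-\mathbf C/T^{\gamma_x}$. His main result, Theorem 2, gives Andrews' limit when $\gamma_x<1$. When $\gamma_x\ge1$ the limit involves the path of the predictors, and the determination of critical values is left open. We therefore ask: can a break test have Andrews' limit whatever the persistence, and can it do so without giving up power?

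We answer both questions positively, by replacing the IVX break statistic with a new one. The paper makes three contributions.
\begin{enumerate}
\item[(i)] We construct a $(p+1)$-dimensional process whose null limit is a standard Brownian bridge. The convergence is uniform over all autoregressive matrices with spectral radius at most $1+K/T$. This covers every $\gamma_x\ge0$, as well as mixed persistence, cointegration, complex unit roots and higher orders of integration.
\item[(ii)] We show that under homoscedasticity the passage to a standard bridge loses no local information. The associated sup-Wald test attains the minimax detection rate throughout the class, including its heteroscedastic part.
\item[(iii)] We show that the pivotal limits which Katsouris (2023) obtains for his joint tests when $\gamma_x<1$ hold for all $\gamma_x$ once the new break statistic is used.
\end{enumerate}

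\paragraph{Related Literature}
Firstly, one line of work accepts a nonpivotal limit. Hansen (2000) shows that nonstationary regressors change the law of the sup-Wald statistic and proposes the fixed regressor bootstrap; see also Cavaliere and Georgiev (2020). Fei (2024) studies a joint IVX and sup-Wald test and likewise finds a nonpivotal limit under near integration. The closest paper to ours is Georgiev, Harvey, Leybourne and Taylor (2018). They add the differenced predictor to the regression and validate a wild bootstrap for stability tests with strongly persistent predictors and heteroscedastic errors. Our first step is their augmentation, a device also used by Amihud and Hurvich (2004). Their tests already work at the least squares rate near a unit root. What we add is a pivotal limit that loses no information, and uniformity over the autoregressive matrix.

Secondly, pivotal limits are known in other settings. Andersen and Varneskov (2022) obtain Andrews' limit for fractionally integrated systems by a local spectrum method. Pitarakis (2017) uses squared residuals. Hoga (2026) treats quantile and CoVaR regressions with stationary and mildly integrated predictors. The subsample IVX tests of Demetrescu, Georgiev, Rodrigues and Taylor (2023) concern the null of no predictability, under which no slope has to be estimated. Holberg and Ditlevsen (2023) develop uniform inference for vector autoregressions, over a class that excludes seasonal roots and integration of order above one. We know of no earlier stability test for predictive regressions that has Andrews' limit in all the classes above together with the optimal rate.

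Thirdly, our tools have a long history. Transforming residuals to reach a standard limit is the idea of Brown, Durbin and Evans (1975) and Khmaladze (1981). Our transformation joins the orthogonality of nested contrasts in the analysis of variance to the L\'evy--Ciesielski construction of Brownian motion. The proofs use Lindeberg's replacement method (see Chatterjee, 2006), blocking for mixing sequences, and a small-ball argument in the spirit of Simchowitz et al.\ (2018).

\paragraph{Outline}
Section 2 gives the model and the construction. Section 3 states the results and Section 4 concludes. All proofs are in Appendix A. The paper is theoretical and reports no simulations or empirical results.

\section{Econometric Model and Assumptions}

Limits are taken as $T\to\infty$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm, and $\chol(\Omega)$ for the lower triangular Cholesky factor of $\Omega$. The dimensions, the constants $K\ge1$ and $r$, and the trimming fractions $0<\pi_1<1/2<\pi_2<1$ are fixed. Every other feature of the model may depend on $T$.

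\subsection{Predictive Regression Model}

For $1\le t\le T$ let
\begin{align}
y_t&=\alpha_t+\beta_t'x_{t-1}+u_t=\theta_t'X_{t-1}+u_t,\label{m1}\\
x_t&=\mu+\xi_t,\qquad \xi_t=R\xi_{t-1}+Hv_t.\label{m2}
\end{align}
Here $x_t\in\mathbb R^p$, $X_t=(x_t',1)'$, and $\theta_t=(\beta_t',\alpha_t)'\in\mathbb R^q$ is nonrandom, with $q=p+1$. The innovation $v_t$ has dimension $d\le p$, and $H=(I_d,0)'$. The usual case is $d=p$. Taking $d<p$ accommodates a vector autoregression of higher order in companion form, in which case $x_t$ stacks the lags. The stability hypothesis is
\[
\mathbb H_0:\ \theta_1=\dots=\theta_T,
\]
with the common value unknown. Put $\Gamma_n=\sum_{j=0}^{n-1}R^jHH'(R^j)'$.

\begin{assumption}\label{as1}
All eigenvalues of $R$ have modulus at most $1+K/T$, and $\Gamma_p$ is nonsingular. The initial value $\xi_0$ is $\F_0$-measurable with $\|\Gamma_p^{-1/2}\xi_0\|_r\le K$.
\end{assumption}

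\begin{assumption}\label{as2}
The vector $e_t=(u_t,v_t')'$ is a martingale difference sequence for a filtration $(\F_t)$, with $\|e_t\|_r\le K$ and $\Sigma_t:=\E[e_te_t'|\F_{t-1}]\ge K^{-1}I$. For some nonrandom $\phi$, the error $\eps_t=u_t-\phi'v_t$ satisfies $\E[\eps_tv_t|\F_{t-1}]=0$. One of the following holds.
\begin{enumerate}
\item[A.] $r>2$, and $\Sigma_t=\Sigma$ is nonrandom and constant. We then write $\sigma_u^2=\E u_t^2$ and $\sigma_\eps^2=\E\eps_t^2$.
\item[B.] $r>4$, and the $\beta$-mixing coefficient of $(e_t)$ at lag $j$ is at most $Kj^{-1/K}$.
\end{enumerate}
\end{assumption}

\begin{remark}
The matrix $\Gamma_p$ is automatically nonsingular if $d=p$ or $R$ is a companion matrix. No bound is placed on the norm of $R$, on its eigenvectors or on its Jordan blocks. Case A is the innovation assumption of Theorem 2 of Katsouris (2023), with a moment of order above two added. In that case $\phi=\Sigma_{vv}^{-1}\sigma_{vu}$ always exists. Case B allows conditional and unconditional heteroscedasticity, provided that $\phi$ stays constant.
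\end{remark}

\subsection{The IVX Benchmark}

By the \emph{diagonal design} we mean Assumptions \ref{as1} and \ref{as2}.A with $d=p$, fixed $\Sigma$, and $R=I_p-\mathbf C/T^{\gamma_x}$. Here $\gamma_x\in[0,\infty]$ and $\mathbf C=\mathrm{diag}(c_1,\dots,c_p)$ are fixed, with $c_i>0$, and $c_i<2$ if $\gamma_x=0$. For fixed $c_z>0$ and $\delta_z\in(0,1)$, the IVX instrument and the IVX-Wald statistic for predictability are
\begin{equation}\label{ivx}
\tilde z_t=\sum_{j=1}^t\Big(1-\frac{c_z}{T^{\delta_z}}\Big)^{t-j}\Delta x_j,\qquad
\mathcal W_T^{IVX}=\frac1{\hat\sigma_u^{2}}\Big|\Big(\sum_{t}\tilde z_{t-1}\tilde z_{t-1}'\Big)^{-1/2}\sum_t\tilde z_{t-1}(y_t-\bar y)\Big|^2 ,
\end{equation}
where $\hat\sigma_u^2$ is any estimator that is consistent under the null. For a standard $k$-dimensional Brownian bridge $\mathcal{BB}_k$, Andrews' limit is
\[
\mathcal S_k=\sup_{\pi\in[\pi_1,\pi_2]}\frac{|\mathcal{BB}_k(\pi)|^2}{\pi(1-\pi)}.
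\]
Theorem 2 of Katsouris (2023) expresses the limit of the sup IVX-Wald break statistic through a process $B(\pi)-\mathbf R(\pi)B(1)$, where $B$ is a Brownian motion. If $\gamma_x<1$, then $\mathbf R(\pi)=\pi I_p$ and the limit is $\mathcal S_p$. If $\gamma_x\ge1$, then $\mathbf R(\pi)$ is a random matrix built from stochastic integrals of the limiting predictor.

\subsection{Construction of the Test Process}

Split $(0,1]$ at $1/2$, split the two halves at $\pi_1$ and $\pi_2$, and thereafter split every interval at its midpoint. Stop after $L\ge2$ levels. The $m=2^L$ final intervals are the \emph{leaves}, denoted by $J$. Every other interval $I$ of this tree has a left child $I_-$ and a right child $I_+$. We write $t\in I$ for $t/T\in I$, and $|I|$ for the length of $I$. Throughout,
\begin{equation}\label{m}
m\to\infty,\qquad \log m/\log T\to0 .
\end{equation}
For example, $m$ may be the power of two nearest to $(\log T)^2$.

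\emph{Step 1.} On each leaf regress $y_t$ on $(X_{t-1},H'x_t)$, and let $\hat\phi_J$ be the coefficient on $H'x_t$. Let $\hat\phi$ be the coordinatewise median of the $\hat\phi_J$.

\emph{Step 2.} On each leaf regress $y_t-\hat\phi'H'x_t$ on $X_{t-1}$. Denote the coefficient by $\hat\theta_J$ and the residuals by $\hat\eps_t$. The inverse of the Eicker--White covariance matrix is
\[
P_J=\Big(\sum_{t\in J}X_{t-1}X_{t-1}'\Big)\Big(\sum_{t\in J}X_{t-1}X_{t-1}'\hat\eps_t^2\Big)^{-1}\Big(\sum_{t\in J}X_{t-1}X_{t-1}'\Big).
\]

\emph{Step 3.} Pool the leaves, and form a standardized Chow contrast at each non-leaf interval:
\begin{equation}\label{contrast}
P_I=\sum_{J\subset I}P_J,\qquad \hat\theta_I=P_I^{-1}\sum_{J\subset I}P_J\hat\theta_J,\qquad
\hat N_I=\chol\big(P_{I_-}^{-1}+P_{I_+}^{-1}\big)^{-1}\big(\hat\theta_{I_-}-\hat\theta_{I_+}\big).
\end{equation}

\emph{Step 4.} Let $\Lambda_I$ be the continuous tent function that vanishes outside $I$, is linear on $I_-$ and on $I_+$, and has height $(|I_-||I_+|/|I|)^{1/2}$. Summing over the non-leaf intervals, define
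\begin{equation}\label{stat}
\mathcal B_T(\pi)=\sum_I\Lambda_I(\pi)\hat N_I,\qquad
\widetilde{\mathcal W}_k=\sup_{\pi\in[\pi_1,\pi_2]}\frac{|\mathcal B_T^{(k)}(\pi)|^2}{\pi(1-\pi)},
\end{equation}
where $\mathcal B_T^{(k)}$ consists of the first $k$ coordinates. The statistic $\widetilde{\mathcal W}_p$ uses only the slope contrasts, and $\widetilde{\mathcal W}_{p+1}$ also uses the intercept. If a matrix to be inverted is singular, we set $\widetilde{\mathcal W}_k=\infty$.

The construction rests on the identity $H'x_t=\Pi X_{t-1}+v_t$, where the matrix $\Pi$ depends on $(R,\mu)$ but not on $t$. It gives
\begin{equation}\label{aug}
y_t-\hat\phi'H'x_t=(\theta_t-\Pi'\hat\phi)'X_{t-1}+\eps_t-(\hat\phi-\phi)'v_t .
\end{equation}
The unknown $\Pi$ shifts the coefficients on all leaves equally, so it cancels from every contrast. Persistent predictors also make information accumulate at a random and uneven speed. Steps 3 and 4 remove this effect by standardizing each contrast separately and then assembling the contrasts with deterministic weights.

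\section{Joint Testing of Predictability and Structural Break}

\subsection{A Brownian Bridge Limit for All Degrees of Persistence}

Let $F$ be the lower triangular matrix with positive diagonal such that $F'F=\Gamma_T$. We treat the null together with the local alternatives
\begin{equation}\label{local}
\theta_t=\theta+D_T^{-1}b_T(t/T),\qquad \sup_\pi|b_T(\pi)|\le K,\qquad
D_T=\sqrt T\begin{pmatrix}F&0\\ \mu'&1\end{pmatrix}.
\end{equation}
Let $\mathcal D_T=\sum_I\Lambda_I\bar N_I$ be the noise-free version of $\mathcal B_T$. It is computed from \eqref{contrast} with the same $P_J$, after replacing $\hat\theta_J$ by the coefficient from regressing $\theta_t'X_{t-1}$ on $X_{t-1}$ in $J$. Under $\mathbb H_0$ we have $\mathcal D_T=0$.

\begin{theorem}\label{th1}
Consider any sequence of models \eqref{m1}--\eqref{m2} satisfying Assumptions \ref{as1} and \ref{as2} and \eqref{local}. On an enlarged probability space there are a standard $q$-dimensional Brownian bridge $\mathbb B_T$ and a random function $\mathcal D_T^*$, independent of $\mathbb B_T$, such that
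\[
\sup_{0\le\pi\le1}\big|\mathcal B_T(\pi)-\mathbb B_T(\pi)-\mathcal D_T(\pi)\big|+\sup_{0\le\pi\le1}\big|\mathcal D_T(\pi)-\mathcal D^*_T(\pi)\big|=o_p(1).
\]
In particular, $\mathcal B_T\Rightarrow\mathcal{BB}_{p+1}$ under $\mathbb H_0$.
\end{theorem}

\begin{corollary}\label{co1}
Let $\mathcal M_T$ be the set of all models satisfying Assumptions \ref{as1} and \ref{as2} and $\mathbb H_0$. For $k\in\{p,p+1\}$,
\[
\sup_{\mathcal M_T}\ \sup_{z\in\mathbb R}\big|\Prob(\widetilde{\mathcal W}_k\le z)-\Prob(\mathcal S_k\le z)\big|\to0 .
\]
\end{corollary}

\begin{remark}
For $k=p$ this is the limit that Katsouris (2023) obtains in the diagonal design with $\gamma_x<1$. Because the whole process converges, the same conclusion holds for other classical functionals. The tables of Nyblom (1989) and Andrews and Ploberger (1994), and those for the sup-$F$ tests of Bai and Perron (1998), apply to the corresponding functionals of $\mathcal B_T$.
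\end{remark}

\subsection{Local Power and Optimality}

A pivotal limit could be reached by discarding information. The next result shows that this has not happened. A dot denotes a derivative with respect to $\pi$, and
\[
\mathcal I_T=\frac1{\sigma_\eps^2}\min_{\vartheta\in\mathbb R^q}\sum_{t=1}^T\{(\theta_t-\vartheta)'X_{t-1}\}^2 .
\]

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, suppose that case A holds and that $b_T=b$ is a fixed function of bounded variation.
\begin{enumerate}
\item[(i)] $\int_0^1|\dot{\mathcal D}_T(\pi)|^2d\pi=\mathcal I_T+o_p(1)$.
\item[(ii)] In the diagonal design with $\gamma_x<1$, uniformly in $\pi$,
\[
\mathcal D_T(\pi)=\frac1{\sigma_\eps}\chol(\bar G_T^{-1})^{-1}\Big(\int_0^\pi b-\pi\int_0^1b\Big)+o_p(1),
\]
where $\bar G_T=(D_T')^{-1}\E\big[\sum_tX_{t-1}X_{t-1}'\big]D_T^{-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the innovations are i.i.d.\ Gaussian and that $(R,\mu,\Sigma)$ is known. Given the predictors, $y_t-\phi'v_t$ then follows a classical normal regression. The best conditional test of $\mathbb H_0$ against a given coefficient path is a one-sided normal test with mean shift $\mathcal I_T^{1/2}$. The best test for a drift $\mathcal D$ in a Brownian bridge is a one-sided normal test with mean shift $(\int|\dot{\mathcal D}|^2)^{1/2}$. Part (i) says that these shifts agree asymptotically, for every admissible $R$. This is a property of the process; we do not claim that the supremum is its most powerful functional.

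Part (ii) covers the range in which the IVX statistic was already pivotal. There we recover the classical drift of the least squares sup-Wald process, with $\sigma_u^2$ replaced by the smaller variance $\sigma_\eps^2=\sigma_u^2-\sigma_{vu}'\Sigma_{vv}^{-1}\sigma_{vu}$.
\end{remark}

We turn to breaks of arbitrary size, measured by
\[
\lambda_T^2=\min_{\vartheta\in\mathbb R^q}\sum_{t=1}^T\E\{(\theta_t-\vartheta)'X_{t-1}\}^2 .
\]
Fix $\eta>0$. Let $\mathcal A_T(\lambda)$ be the set of models satisfying Assumptions \ref{as1} and \ref{as2} in which $\lambda_T\ge\lambda$ and $\theta_t$ is a left-continuous step function of $t/T$, with jumps that lie in $[\pi_1,\pi_2]$ and are at least $\eta$ apart.

\begin{theorem}\label{th3}
(i) For every critical value $z$,
\[
\lim_{\lambda\to\infty}\ \liminf_{T\to\infty}\ \inf_{\mathcal A_T(\lambda)}\Prob(\widetilde{\mathcal W}_{p+1}>z)=1 .
\]
(ii) Let $e_t$ be i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $\xi_0$. Every test of $\mathbb H_0$ with level $a$, even one that uses the true $(R,\mu,\Sigma)$, has power at most $a+\lambda_T/(2\sigma_\eps)$.
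\end{theorem}

\begin{remark}
The detection boundary is therefore $\lambda_T\asymp1$. The proof shows that $\lambda_T\asymp\max_t|D_T(\theta_t-\theta_1)|$ on these alternatives. In the diagonal design with bounded $\mu$, the boundary for a slope break is thus $T^{-(1+\gamma_x\wedge1)/2}$. For $\gamma_x\ge1$ this equals $1/T$, whereas the IVX estimate of a break has sampling error of order $T^{-(1+\delta_z)/2}$. Part (i) concerns $\widetilde{\mathcal W}_{p+1}$ and includes breaks in the slopes alone.
\end{remark}

\subsection{Joint Wald Tests}

\begin{corollary}\label{co2}
Consider the diagonal design with any $\gamma_x\in[0,\infty]$. If $\alpha_t$ is constant and $\beta_t=0$ for all $t$, then $(\mathcal W_T^{IVX},\mathcal B_T)\Rightarrow(\chi_p^2,\mathcal{BB}_{p+1})$ with independent components. Hence
\[
\mathcal W_T^{IVX}+\widetilde{\mathcal W}_k\Rightarrow\chi^2_p+\mathcal S_k,\qquad k\in\{p,p+1\},
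\]
with independent summands.
\end{corollary}

\begin{remark}
These are the limits in Corollary 2(ii) and Proposition 2(ii) of Katsouris (2023), where they require $\gamma_x<1$. The predictability component of the joint test is unchanged and keeps the IVX rate.
\end{remark}

\section{Conclusion}

Andrews' critical values can be used in predictive regressions with any nonexplosive vector autoregressive predictor, provided that the Chow contrasts are standardized before they are assembled into a process. The resulting test detects breaks at the optimal rate, and it combines with the IVX-Wald statistic into a pivotal joint test.

The results have limits. The predictors must follow a finite-order autoregression with constant coefficients, and $\phi$ must be constant. By \eqref{aug}, a break in $R$ or $\mu$ may otherwise be mistaken for a break in $\theta_t$. The value of the statistic depends on the ordering of the predictors, although the theorems hold for every ordering. Finally, the choice of $m$ in samples of practical size remains to be studied.

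\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Amihud, Y. and Hurvich, C. M. (2004). Predictive regressions: A reduced-bias estimation method. \emph{Journal of Financial and Quantitative Analysis}, 39, 813--841.
\item Andersen, T. G. and Varneskov, R. T. (2022). Testing for parameter instability and structural change in persistent predictive regressions. \emph{Journal of Econometrics}, 231, 361--386.
\item Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. \emph{Econometrica}, 61, 821--856.
\item Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica}, 62, 1383--1414.
\item Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. \emph{Econometrica}, 66, 47--78.
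\item Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B}, 37, 149--192.
\item Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. \emph{Econometrica}, 88, 2547--2574.
\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability}, 34, 2061--2076.
\item Demetrescu, M., Georgiev, I., Rodrigues, P. M. M. and Taylor, A. M. R. (2023). Extensions to IVX methods of inference for return predictability. \emph{Journal of Econometrics}, 237.
\item Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.
\item Fei, Y. (2024). A joint test of predictability and structural break in predictive regressions. \emph{Empirical Economics}.
\item Georgiev, I., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2018). Testing for parameter instability in predictive regression models. \emph{Journal of Econometrics}, 204, 101--118.
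\item Hansen, B. E. (2000). Testing for structural change in conditional models. \emph{Journal of Econometrics}, 97, 93--115.
\item Hoga, Y. (2026). Persistence-robust break detection in predictive CoVaR regressions. arXiv:2410.05861.
\item Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
\item Katsouris, C. (2023). Predictability tests robust against parameter instability. arXiv:2307.15151.
\item Khmaladze, E. V. (1981). Martingale approach in the theory of goodness-of-fit tests. \emph{Theory of Probability and its Applications}, 26, 240--257.
\item Kostakis, A., Magdalinos, T. and Stamatogiannis, M. P. (2015). Robust econometric inference for stock return predictability. \emph{Review of Financial Studies}, 28, 1506--1553.
\item Nyblom, J. (1989). Testing for the constancy of parameters over time. \emph{Journal of the American Statistical Association}, 84, 223--230.
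\item Phillips, P. C. B. and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.
\item Pitarakis, J.-Y. (2017). A simple approach for diagnosing instabilities in predictive regressions. \emph{Oxford Bulletin of Economics and Statistics}, 79, 851--874.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.
\end{list}

\appendix
\section{Asymptotic Theory}

We first prove five lemmas and then the results of Section 3. The positive constants $c$ and $C$ depend only on the quantities declared fixed, and may change from line to line. We argue along an arbitrary sequence of models. By passing to subsequences we may assume that the same case of Assumption \ref{as2} holds for all $T$. That assumption implies $|\phi|\le C$ and $\E[\eps_t^2|\F_{t-1}]\ge K^{-1}$.

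A random sequence is \emph{tame} if it is $O_p(T^a)$ for every $a>0$. It is \emph{negligible} if it is $O_p(T^{-a})$ for some $a>0$. By \eqref{m}, every power of $m$ is tame. The product of a tame and a negligible sequence is negligible. For quantities indexed by the tree, these terms refer to the maximum over the tree. Every leaf has length between $c/m$ and $2/m$.

\begin{lemma}\label{l1}
If $p\le k\le n\le2T$, then $\Gamma_n\le C(n/k)^C\,\Gamma_k$.
\end{lemma}

\begin{proof}
Put $h=\lfloor k/p\rfloor\ge k/(2p)$. The eigenvalues of $R^h$ have modulus at most $e^{2K}$. By the Cayley--Hamilton theorem, $R^{ph}=\sum_{i=0}^{p-1}a_iR^{ih}$ with $|a_i|\le C$. For $k\le j<k+h$ it follows that
\[
R^j=\sum_{i=0}^{p-1}a_iR^{j-(p-i)h},
\]
and all exponents on the right lie in $[0,k)$. For any vector $z$, the Cauchy--Schwarz inequality gives $\sum_{j=k}^{k+h-1}|z'R^jH|^2\le Cz'\Gamma_kz$. Thus $\Gamma_{k+h}\le C\Gamma_k$. Each such step multiplies the index by at least $1+1/(2p)$, so at most $1+C\log(n/k)$ steps are needed to reach or pass $n$.
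\end{proof}

\paragraph{Normalization.}
Call a process of fixed dimension a \emph{normalized filter} if
\[
W_t=w+\sum_{s=1}^tB_{t-s}v_s+\iota_t,\qquad 0\le t<T,
\]
where $w$ and $B_j$ are nonrandom, $\iota_t$ is $\F_0$-measurable, and
\[
|w|^2+\sum_{j<T}|B_j|^2\le C,\qquad \|\iota_t\|_r\le C,\qquad \frac1T\sum_{t<T}\|\iota_t\|_r^2\le CT^{-c}.
\]
The \emph{normalized regressor} $W_t=(\xi_t'F^{-1},1)'$ is such a filter. Indeed, $\sum_{j<T}|(F')^{-1}R^jH|^2=p$, and by Lemma \ref{l1}
\[
\sum_{t<T}\|(F')^{-1}R^t\xi_0\|_r^2\le K^2\tr\Big(\Gamma_T^{-1}\sum_{t<T}R^t\Gamma_p(R^t)'\Big)\le K^2p\tr(\Gamma_T^{-1}\Gamma_{T+p})\le C .
\]
It satisfies $\vartheta'X_t=T^{-1/2}(D_T\vartheta)'W_t$ for every $\vartheta$. Since $D_T$ is lower triangular with positive diagonal, $\chol(D_T\Omega D_T')=D_T\chol(\Omega)$. The contrasts \eqref{contrast} are therefore unchanged if the regressions use $T^{-1/2}W_{t-1}$ in place of $X_{t-1}$. From now on $P_J$ and $P_I$ refer to these coordinates.

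For a normalized filter, and a function $b_T$ of matching dimension bounded by $K$, define
\begin{gather*}
S_I=\frac1{\sqrt T}\sum_{t\in I}W_{t-1}\eps_t,\qquad U_I=\frac1{\sqrt T}\sum_{t\in I}W_{t-1}v_t',\qquad G_I=\frac1T\sum_{t\in I}W_{t-1}W_{t-1}',\\
h_I=\frac1T\sum_{t\in I}W_{t-1}W_{t-1}'b_T(t/T),\qquad V_I=\frac1T\sum_{t\in I}W_{t-1}W_{t-1}'\eps_t^2 .
\end{gather*}

\paragraph{Moment bounds.}
For martingale differences $d_s$ and fixed $\nu\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{burk}
\Big\|\sum_sd_s\Big\|_\nu^2\le C\sum_s\|d_s\|_\nu^2 .
\end{equation}
For a set $A$ of dates put $W_t^A=\sum_{s\in A,\,s\le t}B_{t-s}v_s$. Then \eqref{burk} yields
\begin{equation}\label{infl}
\|W_t\|_r+\|W_t^A\|_r\le C,\qquad \frac1T\sum_{t<T}\|W_t^A\|_r^2\le C\,\frac{\#A}{T}.
\end{equation}
For $\F_{t-1}$-measurable $Q$ and $\tau\ge1$ we also have
\begin{equation}\label{tail}
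\E|Q|^2|e_t|^2\le C\|Q\|_r^2,\qquad \E\big[|W_{t-1}|^2|e_t|^2\mathbf 1\{|W_{t-1}|\vee|e_t|>\tau\}\big]\le C\tau^{-c}.
\end{equation}
In case B these follow from $r>4$ and the inequalities of H\"older and Markov. In case A they follow by conditioning on $\F_{t-1}$. For the second bound, note that $\chi_t=\E[|e_t|^2\mathbf 1\{|e_t|>\tau\}|\F_{t-1}]$ satisfies $\chi_t\le C$ and $\E\chi_t\le C\tau^{2-r}$. H\"older's inequality then gives
\begin{equation}\label{chi}
\E(1+|W_{t-1}|^2)\chi_t\le C\tau^{-c}.
\end{equation}
Splitting each summand according to the indicator in \eqref{tail}, and taking $\tau=T^{1/10}$, gives in both cases
\begin{equation}\label{lln}
\E\Big|\frac1T\sum_{t\in I}(W_{t-1}W_{t-1}')\otimes(e_te_t'-\Sigma_t)\Big|\le C(\tau^{-c}+\tau^4T^{-1/2})\le CT^{-c}.
\end{equation}
This includes the filter $W_t=1$.

\begin{lemma}\label{l2}
Let $W_t$ be the normalized regressor and $0<\epsilon<1/2$. If the interval $I$ contains $n\ge C\epsilon^{-C}$ dates, then
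\[
\Prob\big\{\lambda_{\min}(G_I)\ge c(\epsilon n/T)^C\big\}\ge1-6\epsilon .
\]
Consequently $\max_J|G_J^{-1}|$ is tame. For each fixed $I$, $|G_I^{-1}|=O_p(1)$ and $\lambda_{\min}(\E G_I)$ is bounded away from zero for large $T$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil C_0\epsilon^{-C_0}\rceil$, with $C_0$ chosen below, and $k=\lfloor n/(\ell+1)\rfloor\ge p$. The indices $t-1$, $t\in I$, contain $k$ disjoint progressions $s,s+k,\dots,s+\ell k$. Fix one, and let
\[
\mathcal G_i=\F_{s+ik},\qquad \Delta_i=\Gamma_k^{-1/2}(\xi_{s+ik}-\xi_{s+(i-1)k}),\qquad \omega_i=\Gamma_k^{-1/2}\sum_{j<k}R^jHv_{s+ik-j}.
\]
The difference $\Delta_i-\omega_i$ is $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, the vector $\omega_i$ has mean zero and covariance at least $K^{-1}I_p$. So $M_i=\E[|\omega_i|^r|\mathcal G_{i-1}]\ge c$, while $\E M_i\le C$ by \eqref{burk}.

Let $a_i$ be any $\mathcal G_{i-1}$-measurable unit vector, and put $z_i=a_i'(\Delta_i-\omega_i)$ and $\sigma_i^2=\E[(a_i'\Delta_i)^2|\mathcal G_{i-1}]$. Then $\sigma_i^2\ge z_i^2+K^{-1}$, and hence
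\[
\E[|a_i'\Delta_i|^r|\mathcal G_{i-1}]\le C(|z_i|^r+M_i)\le CM_i\sigma_i^r .
\]
The event $(a_i'\Delta_i)^2\ge\sigma_i^2/2$ carries at least half of $\sigma_i^2$, so H\"older's inequality gives
\begin{equation}\label{pz}
\Prob\{(a_i'\Delta_i)^2\ge1/(2K)\,|\,\mathcal G_{i-1}\}\ge cM_i^{-2/(r-2)} .
\end{equation}
Call step $i$ a success if the event in \eqref{pz} occurs. Until $p$ successes have occurred, choose $a_i$ orthogonal to the vectors $\Delta_j$ of all earlier successes. Afterwards let $a_i$ be a fixed unit vector.

With probability at least $1-\epsilon$ we have $\ell^{-1}\sum_iM_i\le C/\epsilon$. By Jensen's inequality, the conditional success probabilities then sum to at least $c\ell\epsilon^{2/(r-2)}$. By Chebyshev's inequality, the number of successes is within $(\ell/\epsilon)^{1/2}$ of that sum with probability at least $1-\epsilon$. For $C_0$ large, there are thus at least $p$ successes with probability at least $1-2\epsilon$. On that event, Gram--Schmidt orthogonalization gives $\det\sum_i\Delta_i\Delta_i'\ge(2K)^{-p}$.

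Let $Q=\sum_{i=0}^\ell W_{s+ik}W_{s+ik}'$. Its determinant is $\ell+1$ times that of the centred Gram matrix of the vectors $(F')^{-1}\xi_{s+ik}$. A centred Gram matrix dominates one quarter of the Gram matrix of successive differences. On the same event, Lemma \ref{l1} therefore gives
\[
\det Q\ge(8K)^{-p}\det\Gamma_k/\det\Gamma_T\ge c(k/T)^C .
\]
Moreover, $\tr Q\le C\ell/\epsilon$ with probability at least $1-\epsilon$. Hence, with probability at least $1-3\epsilon$,
\[
\lambda_{\min}(Q)\ge\det Q/(\tr Q)^p\ge c(\epsilon n/T)^C .
\]
By Markov's inequality, this bound holds for at least half of the $k$ progressions with probability at least $1-6\epsilon$. Summing over them, and using $k/T\ge c\epsilon^Cn/T$, proves the first claim. For the leaves take $\epsilon=m^{-2}$ and a union bound. For fixed $I$ take $\epsilon$ fixed.
\end{proof}

The next lemma shows that the predictors may be treated as strictly exogenous with respect to $\eps_t$.

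\begin{lemma}\label{l3}
For any normalized filter, let $Y=(S_J,U_J,G_J,h_J,V_J)_J$, stacked over the leaves. On an enlarged probability space there is a vector $Y^*=(S_J^*,U_J^*,G_J^*,h_J^*,V_J^*)_J$ such that:
\begin{enumerate}
\item[(i)] $|Y-Y^*|$ is negligible;
\item[(ii)] given $Z^*=(U_J^*,G_J^*,h_J^*,V_J^*)_J$, the $S_J^*$ are independent $\mathcal N(0,V_J^*)$.
\end{enumerate}
The matrices $G_J^*$ and $V_J^*$ are positive semidefinite, and in case A we have $V_J^*=\sigma_\eps^2G_J^*$.
\end{lemma}

\begin{proof}
We use Strassen's theorem in the following form (Dudley, 2002, Sections 11.3 and 11.6). If two laws on a Euclidean space are within bounded Lipschitz distance $\delta$, they have a coupling with $\Prob(|Y-Y^*|>2\sqrt\delta)\le2\sqrt\delta$. It thus suffices to find a law with the stated structure such that $|\E f_0(Y)-\E f_0(Y^*)|\le T^{-c}$ for large $T$, for all $1$-Lipschitz $f_0$ bounded by one.

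Let $\tau=T^{a'}$, where $a'>0$ is chosen last. Let $f$ be the convolution of $f_0$ with $\mathcal N(0,\tau^{-2}I)$. The dimension of $Y$ is at most $Cm$, so $|f-f_0|\le C\sqrt m/\tau$. The first three derivatives of $f$ are bounded, as multilinear forms, by $C\tau^2$. For $2\le\nu\le3$ this gives
\begin{equation}\label{taylor}
\big|f(y+z)-f(y)-\nabla f(y)'z-\tfrac12z'\nabla^2f(y)z\big|\le C\tau^2\min(|z|^2,|z|^3)\le C\tau^2|z|^\nu .
\end{equation}
Dropping $\iota_t$ moves $Y$ by at most $CmT^{-c}$ in $L^1$, by \eqref{tail}, martingale orthogonality and the Cauchy--Schwarz inequality. So assume $\iota_t=0$. Below, the $g_t$ are independent standard normal variables or vectors, independent of everything else.

\medskip\noindent\emph{Case A.} By \eqref{lln} we may replace $V_J$ by $\sigma_\eps^2G_J$. Put
\[
\check e_t=e_t\mathbf 1\{|e_t|\le\tau\}-\E[e_t\mathbf 1\{|e_t|\le\tau\}|\F_{t-1}].
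\]
Its conditional covariance $\check\Sigma_t$ satisfies $\check\Sigma_t\le\Sigma$ and $\tr(\Sigma-\check\Sigma_t)\le2\chi_t$. Define $e_t^\dagger=\check e_t+(\Sigma-\check\Sigma_t)^{1/2}g_t$. In the filtration enlarged by the $g_t$, this is a martingale difference sequence with conditional covariance $\Sigma$ and $\|e_t^\dagger\|_6\le C\tau$. The conditional second moment of $e_t-e_t^\dagger$ is at most $3\chi_t$. Replacing $e_t$ by $e_t^\dagger$ thus moves each $W_t$ by at most $C\tau^{-c}$ in $L^2$. By \eqref{chi}, it moves $Y$ by at most $Cm\tau^{-c}$ in $L^1$.

Now replace $e_T^\dagger,e_{T-1}^\dagger,\dots,e_1^\dagger$, in this order, by independent $\mathcal N(0,\Sigma)$ vectors. As a function of the innovation $e$ at date $s$,
\[
Y=Y^0+\mathsf Ce+\mathsf R(e),
\]
where $\mathsf R$ is a nonrandom quadratic map. The pair $(Y^0,\mathsf C)$ depends only on the earlier innovations and the later Gaussian ones. Given these, both versions of $e$ have mean zero and covariance $\Sigma$. By \eqref{burk} and $\sum_j|B_j|^2\le C$, both versions satisfy
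\[
\|\mathsf Ce\|_3\le Cm\tau^2T^{-1/2},\qquad \|\mathsf R(e)\|_3\le Cm\tau^2T^{-1}.
\]
Expand $f$ about $Y^0$, using \eqref{taylor} with $\nu=3$. The first-order term, and the term quadratic in $\mathsf Ce$, have the same expectation for both versions. The remaining terms contribute at most $Cm^3\tau^8T^{-3/2}$. The total error over the $T$ dates is at most $Cm^3\tau^8T^{-1/2}$, which is at most $T^{-c}$ for small $a'$ and large $T$.

In the Gaussian model, $(\eps_t)$ is independent of $(v_t)$. Given $(v_t)$, the $S_J$ are then independent $\mathcal N(0,\sigma_\eps^2G_J)$, and the other components of $Y$ are functions of $(v_t)$. This is the required law.

\medskip\noindent\emph{Case B.} We may assume $r\le6$. Put $\nu=r/2\in(2,3]$. Fix $a>0$ with $a<(1-2a)/K$, and let $\varrho=T^{-a/2}$. Divide the dates into batches of length $\lceil T^{1-a}\rceil$ separated by gaps of length $\lceil T^{1-2a}\rceil$; the last piece may be shorter. There are at most $C\varrho^{-2}$ batches, and the gaps contain at most $C\varrho^2T$ dates.

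We make three modifications. First, set $e_t=0$ in the gaps. By \eqref{burk}, \eqref{infl} and H\"older's inequality, this moves $Y$ by at most $Cm\varrho$ in $L^1$. Second, replace the joint law of the batches by the product of their laws. Applying the definition of the mixing coefficient once per gap bounds the cost in total variation by $CT^{a-(1-2a)/K}$. The moment bounds are preserved. By the tower property, $e_t$ and $\eps_tv_t$ still have mean zero given the earlier innovations of their batch and all other batches. Third, replace $\eps_t^2$ by $\eps_t^2\wedge\tau$ in $V_J$. By \eqref{tail}, this costs at most $Cm\tau^{-c}$ in $L^1$.

Every entry of $G_J$, $h_J$ and $V_J$ is now a sum of boundedly many entries of matrices
\begin{equation}\label{gram}
\frac1T\sum_t\omega_tW_{t-1}W_{t-1}',\qquad |\omega_t|\le C\tau,
\end{equation}
where the scalar $\omega_t$ is a function of $(t,e_t)$.

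One batch at a time, we replace $\eps_t$ by $\eps_tg_t$ in the sums $S_J$, leaving the other components of $Y$ unchanged. Consider the step for batch $A$. For $t\notin A$, let $\tilde\eps_t$ be whichever of $\eps_t$ and $\eps_tg_t$ is currently in use. Let $\mathcal H$ be generated by the innovations and multipliers outside $A$, and put $W_t^0=W_t-W_t^A$. Obtain $Y^0$ by omitting the dates in $A$ from all sums and replacing $W$ by $W^0$. Then $Y^0$ is $\mathcal H$-measurable. The vectors before and after the step are
\[
Y^0+\mathsf L+\mathsf R+\Delta\qquad\text{and}\qquad Y^0+\mathsf L+\mathsf R+\Delta^g .
\]
Here $\Delta$ and $\Delta^g$ have only $S_J$ components, equal to $T^{-1/2}\sum_{t\in J\cap A}W_{t-1}\eps_t$ and $T^{-1/2}\sum_{t\in J\cap A}W_{t-1}\eps_tg_t$. The components of $\mathsf L$ corresponding to $S_J$, $U_J$ and \eqref{gram} are, respectively,
\begin{gather*}
\frac1{\sqrt T}\sum_{t\in J\setminus A}W_{t-1}^A\tilde\eps_t,\qquad
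\frac1{\sqrt T}\sum_{t\in J\setminus A}W_{t-1}^Av_t'+\frac1{\sqrt T}\sum_{t\in J\cap A}W_{t-1}v_t',\\
\frac1T\sum_{t\notin A}\omega_t\big(W_{t-1}^AW_{t-1}^{0\prime}+W_{t-1}^0W_{t-1}^{A\prime}\big).
\end{gather*}
The remainder $\mathsf R$ appears only in \eqref{gram}, where it equals
\[
\frac1T\sum_{t\notin A}\omega_tW_{t-1}^AW_{t-1}^{A\prime}+\frac1T\sum_{t\in A}\omega_tW_{t-1}W_{t-1}'.
\]
By \eqref{burk}, \eqref{infl} and H\"older's inequality,
\[
\|\Delta\|_\nu+\|\Delta^g\|_\nu+\|\mathsf L\|_\nu\le Cm\tau\varrho,\qquad \|\mathsf R\|_\nu\le Cm\tau\varrho^2 .
\]
The displayed formulas show that $\mathsf L=\sum_{s\in A}\mathsf C_sv_s$ and $\Delta=\sum_{s\in A}\mathsf d_s\eps_s$, where $\mathsf C_s$ and $\mathsf d_s$ are measurable with respect to $\mathcal H$ and the innovations in $A$ before $s$. Given those variables, $e_s$ and $\eps_sv_s$ have mean zero. Therefore
\begin{gather*}
\E[\Delta|\mathcal H]=\E[\Delta^g|\mathcal H]=0,\qquad \E[\Delta\mathsf L'|\mathcal H]=\E[\Delta^g\mathsf L'|\mathcal H]=0,\\
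\E[\Delta\Delta'|\mathcal H]=\E[\Delta^g\Delta^{g\prime}|\mathcal H].
\end{gather*}
Expand $f$ about $Y^0$ at both vectors and subtract. Among the terms of order at most two, only $\mathsf R'\nabla^2f(Y^0)(\Delta-\Delta^g)$ can have nonzero expectation, and this is at most $Cm^2\tau^4\varrho^3$. By \eqref{taylor}, the remainders contribute at most $Cm^3\tau^5\varrho^\nu$. The total over all batches is at most $Cm^3\tau^5\varrho^{\nu-2}$, which is at most $T^{-c}$ for small $a'$ and large $T$.

Finally, undo the truncation in $V_J$, at the same cost as before. Given all the $e_t$, the multiplier sums are independent $\mathcal N(0,V_J)$, and the other components of $Y$ are functions of the $e_t$. This is the required law.
\end{proof}

\begin{lemma}\label{l4}
Let $P_J$ be nonrandom positive definite matrices and $\vartheta_J\in\mathbb R^q$. Form $P_I$, $\vartheta_I$ and contrasts $N_I$ from them as in \eqref{contrast}.
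\begin{enumerate}
\item[(i)] Let $\mathcal P$ be a partition of $(0,1]$ into tree intervals, and let $\mathcal P^+$ be the set of tree intervals that strictly contain a member of $\mathcal P$. Then
\[
\sum_{I\in\mathcal P^+}|N_I|^2=\min_\vartheta\sum_{I\in\mathcal P}(\vartheta_I-\vartheta)'P_I(\vartheta_I-\vartheta).
\]
\item[(ii)] If the $\vartheta_J$ are independent $\mathcal N(0,P_J^{-1})$, then the $N_I$ are independent $\mathcal N(0,I_q)$. Moreover, $\sum_I\Lambda_IN_I$ has the law of a standard Brownian bridge interpolated linearly between the endpoints of the leaves.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Completing the square gives, for every $\vartheta$,
\[
\sum_\pm(\vartheta_{I_\pm}-\vartheta)'P_{I_\pm}(\vartheta_{I_\pm}-\vartheta)=|N_I|^2+(\vartheta_I-\vartheta)'P_I(\vartheta_I-\vartheta).
\]
Sum over $I\in\mathcal P^+$ and minimize over $\vartheta$.

(ii) For tree intervals $I'\subset I$, direct calculation gives $\mathrm{Cov}(\vartheta_{I'},\vartheta_I)=P_I^{-1}$. So $N_{I'}$ has identity covariance and is uncorrelated with $\vartheta_I$ whenever $I\supset I'$. It is also independent of $\vartheta_I$ when $I$ and $I'$ are disjoint. Distinct contrasts are therefore uncorrelated, and hence independent.

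In particular, their joint law does not depend on the $P_J$. Take $P_J=|J|I_q$ and $\vartheta_J=|J|^{-1}\int_JdB$, for a standard Brownian motion $B$. Then $N_I=\int\dot\Lambda_I\,dB$. The functions $\dot\Lambda_I$ and the constant $1$ form an orthonormal basis of the functions that are constant on leaves. Thus $\sum_I\Lambda_I(\pi)N_I=B(\pi)-\pi B(1)$ at every endpoint of a leaf.
\end{proof}

\begin{lemma}\label{l5}
In the diagonal design, let $W_t$ be the normalized regressor, $\kappa=\gamma_x\wedge\delta_z$ and $\zeta_t=T^{-\kappa/2}\tilde z_t$. Then $(W_t',\zeta_t')'$ is a normalized filter, and the following hold.
\begin{enumerate}
\item[(i)] If $\gamma_x<1$ and $\omega$ is a scalar function of bounded variation, then
\[
\frac1T\sum_t\omega(t/T)W_{t-1}W_{t-1}'=\bar G_T\int_0^1\omega+o_p(1).
\]
\item[(ii)] There is a bounded nonrandom matrix $A_T$ such that $T^{-1}\sum_{t\in I}W_{t-1}\zeta_{t-1}'=G_IA_T+o_p(1)$ for each fixed $I$.
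\item[(iii)] $T^{-1}\sum_t\zeta_{t-1}=o_p(1)$ and $T^{-1}\sum_t\zeta_{t-1}\zeta_{t-1}'=\bar V_T+o_p(1)$, where $\bar V_T$ is nonrandom with eigenvalues in $[c,C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrices $R$ and $F$ are diagonal, so we work with one coordinate at a time. Write $\rho=1-c_iT^{-\gamma_x}$ and $\rho_z=1-c_zT^{-\delta_z}$, and let $|\cdot|_s$ be the $\ell^s$ norm over lags $0\le j<T$.

The regressor has filter coefficients $a_j=\rho^j/(\sum_{i<T}\rho^{2i})^{1/2}$. If $\gamma_x\ge1$, then $|a|_\infty\le CT^{-1/2}$. If $\gamma_x<1$, then $|a|_1\le CT^{\gamma_x/2}=o(\sqrt T)$, and $\sum_{j>\epsilon T}a_j^2\to0$ for every $\epsilon>0$.

The instrument $\tilde z_t$ has coefficients $\psi_j$ with generating function $(1-z)/\{(1-\rho z)(1-\rho_zz)\}$. The coefficients of $(1-z)/(1-\rho z)$ have bounded absolute sum, and so do those of $(1-z)/(1-\rho_zz)$. Young's inequality therefore gives $|\psi|_s\le CT^{\kappa/s}$ for $s=1,2,\infty$. Next, $\psi_0=1$ and $\psi_j=\rho_z\psi_{j-1}-(1-\rho)\rho^{j-1}$. Hence $|\psi_j-\psi_{j-1}|\le CT^{-\kappa}$, which implies
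\begin{equation}\label{psi}
\sum_{j\le T/2}\psi_j^2\ge cT^\kappa .
\end{equation}
The initial value enters $\tilde z_t$ with coefficient $\psi_t-\rho_z^t$. These coefficients are bounded, and their squares sum to at most $CT^{\delta_z}$. So $(W_t',\zeta_t')'$ is a normalized filter, and the initial value can be ignored in the averages below. The filter of $\zeta_t$ has $\ell^1$ norm at most $CT^{\kappa/2}=o(\sqrt T)$.

Let $f$ and $\tilde f$ be filters with bounded $\ell^2$ norms and $|\tilde f|_1=o(\sqrt T)$. Apply them to coordinates $v$ and $\tilde v$ of the innovation. For bounded nonrandom weights $\omega_t$,
\[
\frac1T\sum_t\omega_t(f*v)_{t-1}(\tilde f*\tilde v)_{t-1}=\sum_{s,s'}M_{ss'}v_s\tilde v_{s'},\qquad |M_{ss}|\le\frac CT,\quad |M|\le\frac{C|\tilde f|_1}{\sqrt T}.
\]
The last bound holds because the convolution matrix of $f$ has Frobenius norm at most $C\sqrt T$, while that of $\tilde f$ has operator norm at most $|\tilde f|_1$. In case A, the off-diagonal part has mean zero and variance at most $C|M|^2\to0$. The diagonal part differs from its mean by $o_p(1)$, by the truncation used for \eqref{lln}. The average is therefore
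\begin{equation}\label{mean}
\mathrm{Cov}(v_1,\tilde v_1)\,\frac1T\sum_t\omega_t\sum_{j\le t-2}f_j\tilde f_j+o_p(1).
\end{equation}
Also, $T^{-1}\sum_t\omega_t(\tilde f*\tilde v)_{t-1}$ has mean zero and variance at most $C|\tilde f|_1^2/T\to0$. These two facts and \eqref{psi} prove (iii).

If $\gamma_x<1$ and $f=a$, the inner sum in \eqref{mean} equals $\sum_{j<T}f_j\tilde f_j+o(1)$, uniformly over $t>\epsilon T$. This proves (i). It also proves (ii) with $A_T=\bar G_T^{-1}\E[T^{-1}\sum_tW_{t-1}\zeta_{t-1}']$, because $\bar G_T=\E G_{(0,1]}$ has bounded inverse by Lemma \ref{l2}.

If $\gamma_x\ge1$, take $f=a$ and $\tilde f=T^{-\kappa/2}\psi$. The inner sum is then at most $|a|_\infty|\tilde f|_1\to0$, so (ii) holds with $A_T=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Let $W_t$ be the normalized regressor. The quantities $S_J,U_J,G_J,h_J,V_J$ have bounded first moments, so they are tame. By Lemma \ref{l2}, $G_J^{-1}$ is tame. By \eqref{lln}, $V_J\ge K^{-1}G_J$ up to a negligible error, so $V_J^{-1}$ is tame as well.

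\emph{The control coefficient.} Since $H'x_t=\Pi X_{t-1}+v_t$, the estimate $\hat\phi_J$ is the coefficient on $v_t$ in the regression of $y_t$ on $(W_{t-1},v_t)$. Let $\hat v_t$ be the residual from regressing $v_t$ on $W_{t-1}$ in $J$, and put $a_t=T^{-1/2}W_{t-1}'b_T(t/T)$. Then
\begin{equation}\label{phi}
\hat\phi_J-\phi=\Big(\sum_{t\in J}v_tv_t'-U_J'G_J^{-1}U_J\Big)^{-1}\Big(\sum_{t\in J}v_t\eps_t-U_J'G_J^{-1}S_J+\sum_{t\in J}\hat v_ta_t\Big).
\end{equation}
Divide both brackets by $T$. By \eqref{lln}, the first then has smallest eigenvalue at least $c/m$, up to a negligible error. The second is negligible, by \eqref{lln} and the bound
\[
\Big|\sum_{t\in J}\hat v_ta_t\Big|^2\le\sum_{t=1}^T|v_t|^2\sum_{t=1}^Ta_t^2=O_p(T).
\]
So $\max_J|\hat\phi_J-\phi|$ is negligible, and hence so is $\hat\phi-\phi$.

\emph{The leaf regressions.} By \eqref{aug},
\begin{equation}\label{leaf}
\vartheta_J:=D_T(\hat\theta_J-\theta+\Pi'\hat\phi)=G_J^{-1}\{h_J+S_J-U_J(\hat\phi-\phi)\},
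\end{equation}
which is tame. For $t\in J$,
\[
\hat\eps_t-\eps_t=T^{-1/2}W_{t-1}'\{b_T(t/T)-\vartheta_J\}-v_t'(\hat\phi-\phi).
\]
Since $\max_t|W_t|=O_p(T^{1/r})$ and $r>2$, the maximum of $|\hat\eps_t-\eps_t|/(1+|v_t|)$ over $t$ is negligible. By \eqref{tail}, $T^{-1}\sum_t|W_{t-1}|^2(1+|e_t|^2)=O_p(1)$. It follows that $\hat V_J=T^{-1}\sum_{t\in J}W_{t-1}W_{t-1}'\hat\eps_t^2$ differs negligibly from $V_J$. Thus $P_J=G_J\hat V_J^{-1}G_J$ and its inverse are tame. In particular, all matrices in the construction are nonsingular with probability tending to one.

\emph{The contrasts.} A shift common to all leaves does not affect \eqref{contrast}. So the $\hat N_I$ are the contrasts formed from $(\vartheta_J,P_J)$, and the $\bar N_I$ are those formed from $(G_J^{-1}h_J,P_J)$. Take $Y^*$ from Lemma \ref{l3} and put $P_J^*=G_J^*V_J^{*-1}G_J^*$. Let $N_I$ be the contrasts formed from $(G_J^{*-1}S_J^*,P_J^*)$, and let $\bar N_I^*$ be those formed from $(G_J^{*-1}h_J^*,P_J^*)$.

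The event that some $G_J^*$ or $V_J^*$ is singular is $Z^*$-measurable, and its probability tends to zero. On that event set $\bar N_I^*=0$, and let the $N_I$ be auxiliary independent standard normal vectors.

On symmetric matrices with eigenvalues in $[1/M,M]$, inversion and Cholesky factorization are Lipschitz with constant at most $CM^C$. Hence $\hat N_I-N_I-\bar N_I^*$ and $\bar N_I-\bar N_I^*$ are negligible. Put $\mathcal D_T^*=\sum_I\Lambda_I\bar N_I^*$. The sums have fewer than $m$ terms and $0\le\Lambda_I\le1$, so
\[
\sup_\pi\Big|\mathcal B_T-\sum_I\Lambda_IN_I-\mathcal D_T^*\Big|+\sup_\pi|\mathcal D_T-\mathcal D_T^*|=o_p(1).
\]

\emph{The bridge.} Given $Z^*$, the vectors $G_J^{*-1}S_J^*$ are independent $\mathcal N(0,P_J^{*-1})$. By Lemma \ref{l4}(ii), the $N_I$ are independent standard normal vectors and are independent of $Z^*$, whereas $\mathcal D_T^*$ is a function of $Z^*$. Add to $\sum_I\Lambda_IN_I$ an independent Brownian bridge on each leaf. The result is a standard Brownian bridge $\mathbb B_T$ independent of $Z^*$. The leaves have length at most $2/m\to0$, so $\sup_\pi|\mathbb B_T-\sum_I\Lambda_IN_I|=o_p(1)$ by continuity of Brownian paths.
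\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co1}}]
By Theorem \ref{th1} and the continuous mapping theorem, $\widetilde{\mathcal W}_k\Rightarrow\mathcal S_k$ along every sequence of models in $\mathcal M_T$. The distribution function of $\mathcal S_k$ is continuous, so the convergence is uniform in $z$. Apply this to a sequence of models that comes within $1/T$ of the supremum.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
(i) In case A, $P_J-\sigma_\eps^{-2}G_J$ is negligible, by \eqref{lln} and the proof of Theorem \ref{th1}. Put $\bar\vartheta_J=G_J^{-1}h_J$. These vectors and their weighted averages are tame. The orthonormality of the $\dot\Lambda_I$ and Lemma \ref{l4}(i) give
\[
\int_0^1|\dot{\mathcal D}_T|^2=\sum_I|\bar N_I|^2=\frac1{\sigma_\eps^2}\min_\vartheta\sum_J(\bar\vartheta_J-\vartheta)'G_J(\bar\vartheta_J-\vartheta)+o_p(1).
\]
By Pythagoras' theorem, $\sigma_\eps^2\mathcal I_T$ equals this last minimum plus
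\[
\sum_J\min_\vartheta\frac1T\sum_{t\in J}\{W_{t-1}'(b(t/T)-\vartheta)\}^2 .
\]
The expectation of this term is at most $Cm^{-1}\sum_J\sup_{s,s'\in J}|b(s)-b(s')|^2$. It tends to zero because $b$ has bounded variation.

(ii) For a fixed tree interval $I$, Lemma \ref{l5}(i) gives $P_I=\sigma_\eps^{-2}|I|\bar G_T+o_p(1)$. The pooled value of the $\bar\vartheta_J$ over $I$ is $G_I^{-1}h_I+o_p(1)=|I|^{-1}\int_Ib+o_p(1)$. Hence
\[
\bar N_I=\sigma_\eps^{-1}\chol(\bar G_T^{-1})^{-1}\int_0^1\dot\Lambda_Ib+o_p(1).
\]
Over the infinite tree, $\sum_I\Lambda_I(\pi)\int\dot\Lambda_Ib$ converges uniformly to $\int_0^\pi b-\pi\int_0^1b$, since its partial sums by level are linear interpolants of that function. The sum of $\Lambda_I(\pi)^2$ over the intervals of level at least $l$ is at most $C2^{-l}$. By (i), $\sum_I|\bar N_I|^2=O_p(1)$. By the Cauchy--Schwarz inequality, those levels contribute at most $2^{-l/2}O_p(1)$ to $\sup_\pi|\mathcal D_T|$. Let $T\to\infty$ and then $l\to\infty$.
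\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
(i) It suffices to show that $\widetilde{\mathcal W}_{p+1}\to\infty$ in probability along every sequence of alternatives with $\lambda_T\to\infty$. By our convention on singular matrices, we may work on the event where the construction is well defined.

Let $\mathcal P$ consist of $(0,\pi_1]$, $(\pi_2,1]$, and the intervals between them at a fixed level of the tree at which all lengths are at most $\eta/2$. Every regime of $\theta_t$ contains a member of $\mathcal P$. Put $\delta_T=\max_t|D_T(\theta_t-\theta_1)|$. Then $\lambda_T\le C\delta_T$ by \eqref{infl}. Also $\lambda_T\ge c\delta_T$, by the bound on $\E G_I$ in Lemma \ref{l2}. After passing to a subsequence, there are fixed break-free intervals $I,I'\in\mathcal P$ whose coefficients $\theta^I$ and $\theta^{I'}$ satisfy $|D_T(\theta^I-\theta^{I'})|=\delta_T\to\infty$.

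At most $1+1/\eta$ leaves contain a break. On all other leaves \eqref{phi} holds with $a_t=0$. The median $\hat\phi$ therefore still differs negligibly from $\phi$, whatever the size of the breaks. On the leaves of $I$, formula \eqref{leaf} and the argument following it apply with $\theta=\theta^I$ and $b_T=0$. Thus $P_I^{-1}$ differs negligibly from $P_I^{*-1}$. Likewise, $D_T(\hat\theta_I-\theta^I+\Pi'\hat\phi)$ differs negligibly from a vector that is $\mathcal N(0,P_I^{*-1})$ given $Z^*$.

Sum the positive semidefinite matrices
\[
\begin{pmatrix}P_J^*&G_J^*\\ G_J^*&V_J^*\end{pmatrix}
\]
over $J\subset I$ and take a Schur complement. This gives $P_I^*\ge G_I^*V_I^{*-1}G_I^*$. By Lemma \ref{l2} and $V_I=O_p(1)$, it follows that $P_I^{*-1}=O_p(1)$. The same holds for $I'$. Consequently
\[
|D_T(\hat\theta_I-\hat\theta_{I'})|\ge\delta_T-O_p(1),\qquad P_I^{-1}+P_{I'}^{-1}=O_p(1).
\]
Apply Lemma \ref{l4}(i), and keep only the terms for $I$ and $I'$ on its right side. We obtain
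\[
\sum_{I''\in\mathcal P^+}|\hat N_{I''}|^2\ge\big|(P_I^{-1}+P_{I'}^{-1})^{-1/2}D_T(\hat\theta_I-\hat\theta_{I'})\big|^2\to\infty
\]
in probability. For $I''\in\mathcal P^+$, the contrast $\hat N_{I''}=\int\dot\Lambda_{I''}\,d\mathcal B_T$ is a fixed linear combination of values of $\mathcal B_T$ at endpoints of members of $\mathcal P$. Those points lie in $[\pi_1,\pi_2]\cup\{0,1\}$, and $\mathcal B_T(0)=\mathcal B_T(1)=0$. The left side is therefore at most $C\widetilde{\mathcal W}_{p+1}$.

(ii) Compare the alternative with the null model whose constant coefficient attains the minimum defining $\lambda_T$. The predictors have the same law in both models. Given the predictors, the $y_t$ are independent normal variables with variance $\sigma_\eps^2$ and mean $\theta_t'X_{t-1}+\phi'v_t$. The Kullback--Leibler divergence between the two models is therefore $\lambda_T^2/(2\sigma_\eps^2)$. By Pinsker's inequality, their total variation distance is at most $\lambda_T/(2\sigma_\eps)$.
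\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{co2}}]
Put $\Xi_T=\sigma_u^{-1}\bar V_T^{-1/2}T^{-1/2}\sum_t\zeta_{t-1}u_t$. Under the joint null, $y_t-\bar y=u_t-\bar u$, so Lemma \ref{l5}(iii) gives $\mathcal W_T^{IVX}=|\Xi_T|^2+o_p(1)$. The predictable covariance of the martingale $\Xi_T$ tends to $I_p$, and \eqref{tail} gives the Lindeberg condition. Hence $\Xi_T\Rightarrow\mathcal N(0,I_p)$ by the martingale central limit theorem.

In the proof of Theorem \ref{th1}, apply Lemma \ref{l3} to the extended filter $(W_t',\zeta_t')'$. We keep the notation $G_I^*$ and $S_I^*$ for the blocks belonging to $W_t$, and mark the other blocks by a superscript. Since $u_t=\eps_t+v_t'\phi$, the vector $\Xi_T$ differs negligibly from
\[
\Xi_T^*=\sigma_u^{-1}\bar V_T^{-1/2}\sum_J(S_J^{*\zeta}+U_J^{*\zeta}\phi).
\]
Since $V_J^*=\sigma_\eps^2G_J^*$, the contrast $N_I$ for a fixed $I$ is a $Z^*$-measurable $O_p(1)$ matrix times $G_{I_-}^{*-1}S_{I_-}^*-G_{I_+}^{*-1}S_{I_+}^*$. Given $Z^*$, the contrasts and $\Xi_T^*$ are jointly Gaussian. The conditional covariance of $N_I$ and $\Xi_T^*$ has norm at most
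\[
O_p(1)\,\big|G_{I_-}^{*-1}G_{I_-}^{*W\zeta}-G_{I_+}^{*-1}G_{I_+}^{*W\zeta}\big|=o_p(1),
\]
because both products equal $A_T+o_p(1)$, by Lemmas \ref{l2} and \ref{l5}(ii).

Let $N$ stack any fixed finite family of the $N_I$. For fixed vectors $s_1$ and $s_2$, the formula for a Gaussian characteristic function gives
\[
\E\big[e^{\mathrm i s_1'N+\mathrm i s_2'\Xi_T^*}\,\big|\,Z^*\big]=e^{-|s_1|^2/2}\,\E\big[e^{\mathrm i s_2'\Xi_T^*}\,\big|\,Z^*\big]+o_p(1).
\]
Taking expectations shows that $(N,\Xi_T)$ converges to a pair of independent standard normal vectors. Finally, the first $l$ levels of $\sum_I\Lambda_IN_I$ approximate $\mathbb B_T$ uniformly as $l\to\infty$, with an error whose law does not depend on $T$. Together with Theorem \ref{th1}, this proves the joint convergence and the independence. The limit of the sum follows by the continuous mapping theorem.
\end{proof}

\end{document}
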